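\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tool}{\textsc{TightAttn}}
\newcommand{\zono}{\textsc{ZonoGpt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\emb}{\operatorname{emb}}

\title{\tool{}: Near-Optimal Nonlinear-Error Bounds\\ for Verifying Attention Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zonotope verifiers reach GPT-2 scale by linearizing each attention block and bounding the remaining nonlinear error from radii on the scores and values.
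However, the existing bound can exceed the best bound that these radii allow by an arbitrarily large factor.
We introduce \tool{}, which computes that best bound within a factor $1+\varepsilon$, at every perturbation radius, in time linear in the number of keys.
For an attention row with $S$ keys whose scores move by at most $M$, it uses $O(S(1+M)^2/\varepsilon^2)$ operations.
\tool{} also constructs one zonotope, of the same asymptotic size as the existing one, that is within a factor $O(e^{2M})$ of the exact error set in all directions at once.
Both guarantees have matching limits: computing the best bound exactly is NP-hard, and on some rows every zonotope loses a factor $\Omega(e^{2M})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Verifying a Transformer requires bounds that stay precise through many attention blocks~\cite{shi,deept}.
\zono{}, by Duong, Le, and Nguyen~\cite{zonogpt}, reaches GPT-2 Medium by treating each attention residual as one function.
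Its input generators pass through the Jacobian, and its main theorem bounds the Taylor remainder by a quantity $R_A$ built from radii on the scores and values.
That theorem proves soundness and leaves open how much precision is lost.
We show that the loss is unbounded, even if every softmax entry is bounded exactly (\S\ref{sec:example}).

Recent work gives optimal bounds for a different quantity, the \emph{range} of an attention output.
Vertex-Softmax~\cite{vertex} computes this range for fixed values and a box of scores.
Ataei~\cite{ataei} allows the score and value of each key to vary together under a fixed query.
However, a range keeps no relation to the input.
A relational domain needs the range of the output \emph{minus a linear function}.
This is no longer a ratio of separable sums, so fractional programming does not solve it.
It is also typically of second order in the radius, so certificates with a second-order additive gap~\cite{ataei,ataei2} do not determine it to any fixed relative accuracy.
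\S\ref{sec:related} discusses these works further.

In this paper, we introduce \tool{}, a fused attention transform with multiplicative precision guarantees.
It reads the same radii as \zono{}, and we measure it against the exact set of errors that these radii permit (\S\ref{sec:errorset}).
Both of its constructions use one observation: after multiplication by the softmax denominator, the error contains only interactions between \emph{pairs} of keys, at every radius.

\noindent\textbf{Contributions.}
(i) A nonlinear-error bound within $1+\varepsilon$ of optimal, computed in time linear in the number of keys (\S\ref{sec:bound}), which strengthens Theorem~1 of~\cite{zonogpt};
(ii) An explicit zonotope within a factor $120e^{2M}$ of optimal in all directions, for any sequence length and width (\S\ref{sec:zonotope}), which adds a precision guarantee to the soundness in Theorem~2 of~\cite{zonogpt};
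(iii) An extension of (i) to any number of local generators and a fixed number of shared generators (\S\ref{sec:shared});
(iv) Lower bounds showing that the approximation in (i), the factor $e^{2M}$ in (ii), and the restriction in (iii) cannot be removed, the first and last unless $\mathrm P=\mathrm{NP}$ (\S\ref{sec:evaluation}).

These guarantees concern one output token of one block, relative to the information supplied to the transform.
They hold in real arithmetic.
We report no experiments and make no claim about certified accuracy on trained models.

\section{Background}
\label{sec:background}

\noindent\textbf{Fused Attention Transform.}
An attention residual with $S$ tokens, hidden size $d$, and $H$ heads of dimension $d_h=d/H$ is
\[
A(x)=x+W_o\operatorname{concat}(P_hV_h)+b_o,\qquad
P_h=\operatorname{softmax}(U_h),\qquad U_h=Q_hK_h^\top/\sqrt{d_h},
\]
where $Q,K,V$ are affine in the LayerNorm of $x$.
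A structured zonotope $\mathcal Z(c,G,L,b)$ consists of the points $c+\sum_lG_l\epsilon_l+\sum_s\emb_s(L_s\epsilon^{\rm loc}_s)+e$ with all symbols in $[-1,1]$ and $|e|\le b$.
Here $\emb_s$ places a vector at token $s$.
For $x$ in an input zonotope $Z=\mathcal Z(c,G,L,0)$, the nonlinear error is $e_A(x)=A(x)-A(c)-J_A(c)(x-c)$.
Theorem~1 of~\cite{zonogpt} states that
\begin{equation}
|e_A|\le R_A=|W_o|\operatorname{concat}\bigl(R_P|V|+PR_V+(f_P+R_P)(f_V+R_V)\bigr),
\label{eq:old}
\end{equation}
where $f_X$ and $R_X$ bound the linear change and the Taylor remainder of $X$.
Theorem~2 of~\cite{zonogpt} replaces the first term by generators $R_{P,j}(W_o^{(h)}V_j-a)$, with $a$ a weighted median.

\noindent\textbf{Score and Value Radii.}
Fix a query token $i$ and a head $h$, which together form a \emph{row}.
Drop masked keys, so that the center weights $P_j$ are positive and sum to one.
The change at key $j$ is $\xi_j=(s_j,\eta_j,\dot V_j,e_{V,j})$: the linear change and remainder of its score, followed by those of its value.
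We call $\xi$ \emph{admissible} if
\begin{equation}
|s_j|\le f_j,\qquad |\eta_j|\le R_j,\qquad |\dot V_j|\le f_{V,j},\qquad |e_{V,j}|\le R_{V,j}.
\label{eq:radii}
\end{equation}
\zono{} computes these radii and derives $(f_P,R_P)$ from them.
We write
\[
u_j=s_j+\eta_j,\qquad D=\sum_jP_je^{u_j},\qquad p_j=P_je^{u_j}/D,\qquad \tilde V_j=V_j-\sum_kP_kV_k .
\]
Let $M_j=f_j+R_j$, and let $M$ be the largest $M_j$ in the rows under consideration.
Running times count real operations, including $\exp$, $\log$, square root, and floor.

\noindent\textbf{Kernels.}
The width of a compact set $B$ in direction $w$ is $\wid_w(B)=\max_B\ip w\cdot-\min_B\ip w\cdot$.
A finite subset $B'\subseteq B$ is a \emph{$\delta$-kernel} if $\max_{B'}\ip w\cdot\ge\max_B\ip w\cdot-\delta\wid_w(B)$ for all $w$.
For $n$ points in $\R^3$, a $\delta$-kernel of size $O(1/\delta)$ can be computed in $O(n+\delta^{-2})$ operations~\cite{ahv,chan}.

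\section{Motivating Example}
\label{sec:example}

Consider one row with $33$ keys, uniform weights, scalar values, and $W_o=1$.
Key~1 has value $\alpha$, sixteen keys have value $1$, and sixteen have value $-1$.
Only the first score moves, with $f_1=0.1$; all other radii are zero.
The output is $\alpha p_1$, so the nonlinear error is $\alpha g(s_1)$, where
\[
g(s)=\frac{e^s}{e^s+32}-\frac1{33}-\frac{32s}{1089},\qquad 0\le g(s)\le g(0.1)\approx1.42\cdot10^{-4}.
\]

\noindent\textbf{Precision.}
Take $\alpha=1$.
\zono{} uses $R_{P,j}=2P_je^{2M}M^2$ and obtains $R_A\approx2.44\cdot10^{-2}$, more than $170$ times the largest error.
Its median generators reduce this to about $2.37\cdot10^{-2}$.
Subtracting the range of the linear term from the exact output range gives about $6.0\cdot10^{-3}$.
The zonotope of \S\ref{sec:zonotope} has radius about $1.57\cdot10^{-4}$, and the bound of \S\ref{sec:bound} is at most $(1+\varepsilon)g(0.1)$.

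\noindent\textbf{Source of the Loss.}
A better softmax relaxation cannot close the gap.
Every valid $R_P$ has $R_{P,j}\ge g(0.1)/32$ for $j>1$.
Hence $\sum_jR_{P,j}|V_j-a|\ge g(0.1)$ for every $a$, while the largest error is $|\alpha|g(0.1)$.
Both transforms of~\cite{zonogpt} therefore lose a factor of at least $1/|\alpha|$, because they treat the errors of the $32$ unperturbed keys as unrelated.

\section{The \tool{} Approach}
\label{sec:approach}

\tool{} reduces each error bound to the following \emph{row problem}.
Given nonempty convex polytopes $C_j\subset[-M,M]\times\R^2$, find the minimum and maximum of
\begin{equation}
\Phi=\frac{\sum_jP_je^{u_j}v_j}{\sum_jP_je^{u_j}}-\sum_j\lambda_j,\qquad (u_j,v_j,\lambda_j)\in C_j .
\label{eq:row}
\end{equation}
The term $\lambda_j$ is the contribution of key $j$ to the linear approximation.
We summarize an assignment to a group $I$ of keys by its \emph{state} $(D,\Lambda,F)$, where $D=\sum_IP_je^{u_j}$, $\Lambda=\sum_I\lambda_j$, and $F=\sum_IP_je^{u_j}v_j-D\Lambda$.
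The states of disjoint groups combine by
\begin{equation}
(D,\Lambda,F)*(D',\Lambda',F')=(D+D',\ \Lambda+\Lambda',\ F+F'-D\Lambda'-D'\Lambda),
\label{eq:merge}
\end{equation}
and $\Phi=F/D$ for the group of all keys.

\begin{algorithm}[t]
\caption{Row bound by state reduction}
\label{alg:row}
\KwIn{weights $P_j$; polytopes $C_j$; accuracy $\varepsilon\in(0,1]$}
\KwOut{attained values of $\Phi$ close to its minimum and maximum}
$\delta_t\leftarrow\varepsilon/(64(t+1)^2)$ for $t\ge0$\;
\For{$j\leftarrow1$ \KwTo $S$}{
Cut each edge of $C_j$ into $O(1+M)$ pieces on which $u_j$ varies by at most $\ln2$\;
Give group $\{j\}$ the states of $\lceil\sqrt{54/\delta_0}\rceil+1$ equally spaced points of each piece\;
}
\For{$t\leftarrow1,2,\dots$}{
Split the states of each group by $\lfloor\log_2D\rfloor$ and replace each part by a $\delta_t$-kernel\;
\lIf{one group remains}{\Return the least and greatest $F/D$}
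Pair the groups, leaving at most one unpaired, and form all products \eqref{eq:merge} in each pair\;
}
\end{algorithm}

Algorithm~\ref{alg:row} merges the keys along a balanced tree and keeps few states at each node.
This merge-and-reduce scheme is standard for kernels~\cite{ahv}.
The new step is the analysis: reducing \emph{all} groups of one level costs only $O(\delta_t)$ times the range of $\Phi$, regardless of the number of groups or of cancellation in \eqref{eq:row}.

\subsection{Exact Error Set}
\label{sec:errorset}

\begin{definition}[Error set]
\label{def:error}
For a row $(i,h)$, let $\Err_{ih}$ be the set of values, over admissible $\xi$, of
\begin{equation}
E(\xi)=\underbrace{\sum_j(p_j-P_js_j)\tilde V_j}_{E_{\rm sm}}+\underbrace{\sum_j\bigl((p_j-P_j)\dot V_j+p_je_{V,j}\bigr)}_{E_{\rm val}}.
\label{eq:error}
\end{equation}
The error set of token $i$ is the Minkowski sum $\Err_i=\sum_hW_o^{(h)}\Err_{ih}$.
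Both sets contain $0$.
\end{definition}

\begin{lemma}[Exactness]
\label{lem:exact}
The set $\Err_i$ consists exactly of the nonlinear errors at token $i$ produced by differentiable score and value maps that obey \eqref{eq:radii}.
In particular, $e_A(x)_i\in\Err_i$ for all $x\in Z$.
\end{lemma}
\begin{proof}
A row outputs $\sum_jp_j(V_j+\dot V_j+e_{V,j})$.
Its center value is $\sum_jP_jV_j$, and its linear change is $\sum_jP_j(s_j\tilde V_j+\dot V_j)$.
Subtracting both gives \eqref{eq:error}.
Conversely, for admissible $\xi$, the maps $U_j+ts_j+t^2\eta_j$ and $V_j+t\dot V_j+t^2e_{V,j}$ obey \eqref{eq:radii} on $[-1,1]$ and have error $E(\xi)$ at $t=1$.
This can be done in all heads at once.
\end{proof}

Thus $\Err_i$ is the best enclosure obtainable from the radii.
Every bound justified by \eqref{eq:radii} alone contains it.
This includes \eqref{eq:old} with any $(f_P,R_P)$ that is valid for all admissible scores.

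\subsection{Near-Optimal Error Bound}
\label{sec:bound}

\begin{theorem}[Near-optimal attention nonlinear-error bound]
\label{thm:main}
Fix a token $i$, a direction $w\in\R^d$, and $\varepsilon\in(0,1]$, and let $R^*=\max_{y\in\Err_i}|\ip wy|$.
After $O(d^2+Sd)$ operations to project the values and their radii, \tool{} uses
\[
O\bigl(HS(1+M)^2/\varepsilon^2\bigr)
\]
operations to compute an interval $I\supseteq\ip w{\Err_i}$ of length at most $(1+\varepsilon)\wid_w(\Err_i)$.
The number $\hat R=\max_{t\in I}|t|$ satisfies
\[
|\ip w{e_A(x)_i}|\le R^*\le\hat R\le(1+\varepsilon)R^*\qquad\text{for every }x\in Z.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each head is a row problem.
The convex hull of a kernel contains a slightly contracted copy of the original states.
By \eqref{eq:merge}, $F$ is a quadratic polynomial along the simultaneous contraction of all groups, so its change is controlled by its range.
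Splitting by $\lfloor\log_2D\rfloor$ keeps the denominator within a factor two.
\S\ref{app:bound} gives the full proof.
\end{proof}

In a coordinate direction, $R^*\le R_A$ by Lemma~\ref{lem:exact}, and $R_A/R^*$ is unbounded by \S\ref{sec:example}.
Intersecting $I$ with $[-R_A,R_A]$ preserves all the guarantees and gives a bound that is never worse than \eqref{eq:old}.

\subsection{Fused Attention Zonotope}
\label{sec:zonotope}

A forward verifier does not know which directions later blocks will use, so it needs one enclosure that is tight in all of them.
Fix a row and define
\[
y_j=P_js_j,\qquad z_j=P_j(e^{u_j}-1),\qquad \zeta_j=P_j(e^{M_j}-1),\qquad \sigma_j=P_jf_j/\zeta_j,
\]
with $\sigma_j=0$ if $\zeta_j=0$.
Then $|z_j|\le\zeta_j$.
Write $z_{-j}=\sum_{k\ne j}z_k$, $\zeta_{-j}=\sum_{k\ne j}\zeta_k$, and $\zeta=\sum_k\zeta_k$, and number the keys so that $\zeta_1$ is largest.
Set
\[
\varphi_j=z_j-y_j(1+z_j),\qquad \psi_j=y_j-\sigma_jz_j,\qquad \Omega_j=\sigma_j\tilde V_j .
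\]
Since $D=1+\sum_jz_j$ and $\sum_jP_j\tilde V_j=0$, we have the exact identity
\begin{equation}
DE_{\rm sm}=\sum_j(\varphi_j-y_jz_{-j})\tilde V_j=\sum_j(\varphi_j-\psi_jz_{-j})\tilde V_j-\sum_jz_jz_{-j}\Omega_j .
\label{eq:pair}
\end{equation}
When key~1 carries much of the perturbation, we expose cancellation in the last sum by writing
\begin{equation}
\sum_jz_jz_{-j}\Omega_j=\sum_{j>1}z_jz_{-j}(\Omega_j+\Omega_1)-\Bigl(\sum_{j,k>1,\ j\ne k}z_jz_k\Bigr)\Omega_1 .
\label{eq:pivot}
\end{equation}

Let $D^\pm=\sum_jP_je^{\pm M_j}$.
Let $\hat\varphi_j$ and $\hat\psi_j$ be upper bounds on $\max|\varphi_j|$ and $\max|\psi_j|$ that are within a factor $1.1$ of them; \S\ref{app:zonotope} computes each in $O(1+M)$ operations.
The extreme weights and the value radius are
\[
p_j^\pm=\frac{P_je^{\pm M_j}}{P_je^{\pm M_j}+\sum_{k\ne j}P_ke^{\mp M_k}},\qquad
\Delta_j=\max_\pm|p_j^\pm-P_j|,\qquad
\rho=\sum_j(\Delta_jf_{V,j}+p_j^+R_{V,j}).
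\]
The generator matrix $T_{ih}$ of the row has three kinds of columns:
\begin{enumerate}
\item[(a)] $(\hat\varphi_j+\hat\psi_j\zeta_{-j})\tilde V_j/D^-$ for every $j$.
\item[(b)] If $\zeta_1\le\zeta/4$, the vectors $\zeta_j\zeta_{-j}\Omega_j/D^-$ for every $j$.
Otherwise, the vectors $\zeta_j\zeta_{-j}(\Omega_j+\Omega_1)/D^-$ for $j>1$, together with $(\sum_{j,k>1,\,j\ne k}\zeta_j\zeta_k)\Omega_1/D^-$.
\item[(c)] The columns of $\operatorname{diag}(\rho)$.
\end{enumerate}
Let $\mathcal T_i$ be the zonotope centered at zero with generators $[W_o^{(h)}T_{ih}]_h$.
The linear term is propagated as in~\cite{zonogpt}, which gives $Z_A=\mathcal Z(A(c),J_A(c)G,L_A,b_A)$ with
\[
(L_A)_i=[(J_A(c)\emb_i(L_{i,k}))_i]_k\ \big|\ [W_o^{(h)}T_{ih}]_h,\qquad
(b_A)_i=\sum_{s\ne i}\sum_k|(J_A(c)\emb_s(L_{s,k}))_i| .
\]

\begin{theorem}[Fused attention soundness and precision]
\label{thm:zonotope}
We have $\Err_i\subseteq\mathcal T_i$ for every token, and $A(Z)\subseteq Z_A$.
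The zonotope $\mathcal T_i$ has $2HS+d$ generators.
With $\kappa\le e^{2M}$ the largest ratio $D^+/D^-$ among the heads,
\[
\wid_w(\mathcal T_i)\le120\,\kappa\,\wid_w(\Err_i)\qquad\text{for every }w\in\R^d .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Soundness follows from \eqref{eq:pair} and \eqref{eq:pivot}.
For precision, we switch subsets of keys on and off to isolate the single-key and pair terms of \eqref{eq:pair}.
This bounds the total length of each kind of generator by the true width.
\S\ref{app:zonotope} gives the full proof.
\end{proof}

The constant $120$ is not optimized, and we do not claim that $\mathcal T_i$ always lies inside the enclosure of~\cite{zonogpt}.
That enclosure satisfies no guarantee of this form with any constant (\S\ref{sec:example}).

\subsection{Shared Generators}
\label{sec:shared}

The radii \eqref{eq:radii} forget relations between keys, and between the score and value of one key.
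Algorithm~\ref{alg:row} can use both.

\begin{theorem}[Shared and local generators]
\label{thm:shared}
In \eqref{eq:row}, let $(u_j,v_j,\lambda_j)$ depend on shared symbols $\theta\in[-1,1]^m$ and on $q$ symbols in $[-1,1]$ local to key $j$.
Suppose that it is affine in each of these two blocks when the other is fixed, and that $|u_j|\le M$.
Then an interval that contains the range of $\Phi$ and is at most $1+\varepsilon$ times as long can be computed in
$\bigl(O(mS^2(1+M)/\varepsilon)\bigr)^m\operatorname{poly}(S,q,1+M,1/\varepsilon)$ operations.
\end{theorem}
\begin{proof}[Proof sketch]
A Markov inequality for exponential sums bounds the derivatives of $\Phi$ in $\theta$ by its range, so a grid in $\theta$ suffices (\S\ref{app:shared}).
\end{proof}

The slopes in $\lambda_j$ are arbitrary, so the theorem also gives offsets for linear relaxations other than the Jacobian.
Taking $\theta$ to describe the linear change and remainder of the query ($m=2d_h$) keeps the product $QK^\top$ exact.
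For fixed head dimension, this approximates in polynomial time the best bound obtainable from radii on $Q$, $K$, and $V$.

\subsection{Complexity}

\noindent\textbf{Space complexity.}
The new generators occupy $O(HS^2d+Sd^2)$ coefficients over all tokens.
The space bound of~\cite{zonogpt} already contains these terms, and its generator reduction applies unchanged.

\noindent\textbf{Time complexity.}
Projected values are shared between query tokens.
Building all $\mathcal T_i$ therefore takes $O(Sd^2+HS^2(d+M))$ operations.
Applying Theorem~\ref{thm:main} to every token and coordinate takes $O(Sd^2+HS^2d(1+M)^2/\varepsilon^2)$.
For fixed $M$ and $\varepsilon$, both are of the order of the storage above.

\section{Evaluation}
\label{sec:evaluation}

We evaluate \tool{} analytically, by asking whether any method can do better.
The proofs are in \S\ref{app:lower}.

\subsection{RQ1: Can the Best Bound Be Computed Exactly?}

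\begin{theorem}[Hardness of the exact bound]
\label{thm:exacthard}
Computing $R^*$ is NP-hard for one head with scalar values, rational weights, and $M=\ln2$.
Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates it within $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}

The output range of the same rows is found by sorting~\cite{vertex}, so the hardness comes from subtracting the linear term.

\subsection{RQ2: Can a Zonotope Be More Precise?}

\begin{theorem}[Zonotope lower bound]
\label{thm:barrier}
For every $M$ and every integer $n$ with $4\le n\le e^{2M}$, there is a row with $n$ keys, $d_h=n^2$, and score radius $M$ such that every zonotope containing its error set is at least $n/40$ times as wide as that set in some direction.
\end{theorem}

The factor in Theorem~\ref{thm:zonotope} thus has the optimal order in $M$, even among zonotopes with arbitrarily many generators.

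\subsection{RQ3: Can All Relations Between Keys Be Kept?}

\begin{theorem}[Hardness with a shared query]
\label{thm:queryhard}
Fix $r\in(0,1]$.
For a row with fixed keys, fixed scalar values, and a query ranging over $[-r,r]^m$, it is NP-hard to approximate the largest absolute nonlinear error within any constant factor when $m$ is part of the input.
\end{theorem}

Some restriction on the shared generators in Theorem~\ref{thm:shared} is therefore necessary.

\section{Conclusion}

\tool{} computes the best attention nonlinear-error bound allowed by score and value radii to any relative accuracy, in time linear in the number of keys.
It also gives a zonotope whose worst-case loss is optimal up to a constant.
Open directions include a floating-point implementation, smaller constants, and a comparable guarantee for the LayerNorm radii that the transform receives.

\appendix

\section{Attention Transformations}

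\subsection{Near-Optimal Error Bound}
\label{app:bound}

\begin{lemma}[Sampling]
\label{lem:sample}
Let $g(t)=a_0+a_1t+(a_2+a_3t)e^{\mu t}$ on $[0,1]$, with $|\mu|\le\ln2$, and let $\omega=\max g-\min g$.
The maximum and minimum of $g$ on $\{0,1/n,\dots,1\}$ are within $54\omega/n^2$ of those on $[0,1]$.
\end{lemma}
\begin{proof}
A second difference of $g$ has magnitude at most $2\omega$.
Using step $1/6$, the mean value theorem gives $t_1\in[0,1/3]$ and $t_2\in[2/3,1]$ with $|g''(t_1)|,|g''(t_2)|\le72\omega$.
Since $e^{-\mu t}g''(t)$ is affine,
\[
g''(t)=\frac{t_2-t}{t_2-t_1}e^{\mu(t-t_1)}g''(t_1)+\frac{t-t_1}{t_2-t_1}e^{\mu(t-t_2)}g''(t_2).
\]
On $[0,1]$, the magnitudes of the two fractions sum to at most $3$, and each exponential is at most $2$.
Hence $|g''|\le432\omega$, and linear interpolation on the grid has error at most $432\omega/(8n^2)$.
\end{proof}

For the next two lemmas, let $\omega=\max\Phi-\min\Phi$ over the whole domain of \eqref{eq:row}.
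A \emph{cell} of a group is a nonempty compact set of its attainable states on which $\max D\le2\min D$.

\begin{lemma}[Simultaneous reduction]
\label{lem:reduce}
Let $B_1,\dots,B_n$ be cells of groups that partition the keys, and let $B_a'$ be a $\delta$-kernel of $B_a$, with $\delta\le1/8$.
Then
\[
\max_{B_1'\times\dots\times B_n'}\Phi\ \ge\ \max_{B_1\times\dots\times B_n}\Phi-32\delta\omega .
\]
\end{lemma}
\begin{proof}
Let $X=(X_1,\dots,X_n)$ attain the maximum $\Phi^*$ on $\prod_aB_a$.
By \eqref{eq:merge}, the combined state of any tuple satisfies
\[
\Psi:=F-\Phi^*D=\sum_a(F_a-\Phi^*D_a)-\sum_{a\ne b}D_a\Lambda_b .
\]
This polynomial has degree at most two and is affine in each group's state.
Let $D_0=\sum_a\min_{B_a}D_a$.
On $\prod_aB_a$ we have $D_0\le D\le2D_0$, so $\Psi=D(\Phi-\Phi^*)\in[-2D_0\omega,0]$.
Because $\Psi$ is affine in each state, the same bounds hold on $\prod_a\conv B_a$.

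Let $o_a$ be the centroid of $\conv B_a$ within its affine hull.
Minkowski's centroid inequality in dimension at most three~\cite{bf} states that $\max_{B_a}\ip w\cdot-\ip w{o_a}\ge\wid_w(B_a)/4$ for all $w$.
The kernel property then gives
\[
\max_{B_a'}\ip w\cdot\ge(1-4\delta)\max_{B_a}\ip w\cdot+4\delta\ip w{o_a}.
\]
By separation, $(1-4\delta)X_a+4\delta o_a\in\conv B_a'$.

Put $g(t)=\Psi((1-t)X+to)$, where $o=(o_1,\dots,o_n)$.
This is a polynomial of degree at most two with $g(0)=0$ and values in $[-2D_0\omega,0]$ on $[0,1]$.
For $0\le t\le1/2$, interpolation gives
\[
g(t)=4t(1-t)g(1/2)+t(2t-1)g(1)\ge-8tD_0\omega,
\]
since the second term is nonnegative.
Taking $t=4\delta$ gives a point of $\prod_a\conv B_a'$ with $\Psi\ge-32\delta D_0\omega$.
Maximizing one group at a time gives such a point in $\prod_aB_a'$.
There $\Phi-\Phi^*=\Psi/D\ge-32\delta\omega$.
\end{proof}

\begin{lemma}[Row problem]
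\label{lem:row}
Algorithm~\ref{alg:row} returns attained values of $\Phi$ within $\varepsilon\omega$ of its minimum and maximum.
If the polytopes have $n_e$ edges in total, counting a one-point polytope as an edge, it uses $O(n_e(1+M)\varepsilon^{-1/2}+S(1+M)^2\varepsilon^{-2})$ operations.
\end{lemma}
\begin{proof}
Negating all $v_j$ and $\lambda_j$ negates $\Phi$ and acts linearly on states, so it suffices to treat the maximum.
With all scores fixed, $\Phi$ is affine in the pairs $(v_j,\lambda_j)$.
Some maximizer therefore places each key at a vertex of a slice $C_j\cap\{u=u_j\}$.
Every such vertex lies on an edge of $C_j$.

The states of one piece of an edge form a cell.
A single key has state $(P_je^u,\lambda,P_je^u(v-\lambda))$, so every linear function of the state has the form in Lemma~\ref{lem:sample} along the piece.
The samples are thus a $\delta_0$-kernel of this cell.
Call the sampling round $0$.

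In each round $t\ge0$, the states of every group are a union of cells, and a current maximizer lies in one product of cells.
By Lemma~\ref{lem:reduce}, the round lowers the maximum by at most $32\delta_t\omega$.
Merging loses nothing, and all retained states are attainable.
The total loss is at most $32\omega\sum_t\delta_t=\pi^2\varepsilon\omega/12\le\varepsilon\omega$.

Sampling produces $O(n_e(1+M)\varepsilon^{-1/2})$ states, and round $1$ processes them within the stated bound.
For a group $I$, the ratio $D/\sum_IP_j$ lies in $[e^{-M},e^M]$.
After round $t\ge1$, the group therefore has $O(1+M)$ cells and $O((1+M)/\delta_t)$ states.
One merge and the following reduction cost $O((1+M)^2\delta_t^{-2})$, and round $t$ has $O(S/2^t)$ groups.
The bound follows because $\sum_t(t+1)^42^{-t}$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For head $h$, let $w_h=(W_o^{(h)})^\top w$ and set
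\[
u_j=s_j+\eta_j,\qquad v_j=\ip{w_h}{\tilde V_j+\dot V_j+e_{V,j}},\qquad \lambda_j=P_j\ip{w_h}{s_j\tilde V_j+\dot V_j}.
\]
Then $\Phi=\ip{w_h}{E(\xi)}$.
The four scalars $s_j$, $\eta_j$, $\ip{w_h}{\dot V_j}$, and $\ip{w_h}{e_{V,j}}$ range independently over centered intervals of radii $f_j$, $R_j$, $\ip{|w_h|}{f_{V,j}}$, and $\ip{|w_h|}{R_{V,j}}$.
So $C_j$ is an affine image of a four-dimensional box and has $O(1)$ edges.

Run Algorithm~\ref{alg:row} with accuracy $\varepsilon/4$ on each head and sum the results to obtain $g^-\le g^+$.
Extremes and widths add under Minkowski sums.
With $\omega=\wid_w(\Err_i)$, the values $g^\pm$ are therefore attained and lie within $\varepsilon\omega/4$ of the extremes of $\ip w{\Err_i}$.
Hence $\ell=g^+-g^-$ lies in $[\omega/2,\omega]$.
The interval
\begin{equation}
I=[\,g^--\varepsilon\ell/2,\ g^++\varepsilon\ell/2\,]
\label{eq:pad}
\end{equation}
contains $\ip w{\Err_i}$ and has length at most $(1+\varepsilon)\omega$.
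Since $|g^\pm|\le R^*$ and $\ell\le2R^*$, we get $\hat R\le(1+\varepsilon)R^*$.
Lemma~\ref{lem:exact} gives the bound on $e_A$.
\end{proof}

\subsection{Fused Attention Zonotope}
\label{app:zonotope}

The second part of the next lemma uses the random-partition argument from decoupling~\cite{dec}.

\begin{lemma}[Pair interactions]
\label{lem:pairs}
Let $N(\xi)=\sum_jN_j(\xi_j)+\sum_{j<k}N_{jk}(\xi_j,\xi_k)$ on a product of sets that each contain $0$.
Suppose each term vanishes when one of its arguments is $0$, and $\sup N-\inf N\le B$.
Write $N_{kj}(\xi_k,\xi_j)=N_{jk}(\xi_j,\xi_k)$.
For all $\xi,\xi'$ and every set $J$ of indices,
\begin{align}
\sum_{j\notin J}\Bigl|\sum_{k\in J}N_{jk}(\xi_j',\xi_k)\Bigr|&\le2B,\label{eq:cut}\\
\sum_j\Bigl|\sum_{k\ne j}N_{jk}(\xi_j',\xi_k)\Bigr|&\le8B,\label{eq:rows}\\
\sum_j|N_j(\xi_j)|&\le5B.\label{eq:singles}
\end{align}
\end{lemma}
\begin{proof}
For $I$ disjoint from $J$, let $N[I,J]$ be the value of $N$ with $\xi'$ on $I$, $\xi$ on $J$, and $0$ elsewhere.
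Split the complement of $J$ into $I_+$ and $I_-$ by the sign of the inner sum in \eqref{eq:cut}.
The left side of \eqref{eq:cut} equals
\[
\bigl(N[I_+,J]-N[I_-,J]\bigr)-\bigl(N[I_+,\emptyset]-N[I_-,\emptyset]\bigr)\le2B .
\]

Next, choose $J$ uniformly at random.
The event $j\notin J$ has probability $1/2$, and given this event the inner sum has mean $\frac12\sum_{k\ne j}N_{jk}$.
Averaging \eqref{eq:cut} and applying Jensen's inequality gives \eqref{eq:rows}.

Finally, let $\chi_j=1$ on $J$ and $\chi_j=-1$ elsewhere. Then
\[
N[\emptyset,J]-N[\emptyset,J^c]=\sum_j\chi_j\Bigl(N_j(\xi_j)+\frac12\sum_{k\ne j}N_{jk}(\xi_j,\xi_k)\Bigr).
\]
Choosing $J$ by the signs of the brackets shows that their magnitudes sum to at most $B$.
Adding half of \eqref{eq:rows}, with $\xi'=\xi$, gives \eqref{eq:singles}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zonotope}]
\emph{Computation.}
For fixed $s_j$, both $\varphi_j$ and $\psi_j$ are affine in $e^{\eta_j}$, so their largest magnitudes occur at $\eta_j=\pm R_j$.
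There they have the form $a_0+a_1s+(a_2+a_3s)e^s$.
Cut $[-f_j,f_j]$ into pieces of length at most $\ln2$ and apply Lemma~\ref{lem:sample} with $n=35$.
The samples miss the largest magnitude by a fraction of at most $108/35^2<1/11$.
Multiplying the largest sampled magnitudes by $1.1$ gives $\hat\varphi_j$ and $\hat\psi_j$.

\emph{Soundness.}
We have $D\ge D^-$, $|z_j|\le\zeta_j$, and $|z_{-j}|\le\zeta_{-j}$.
Hence \eqref{eq:pair} and \eqref{eq:pivot} express $E_{\rm sm}$ through generators (a) and (b) with coefficients in $[-1,1]$.
Monotonicity gives $p_j^-\le p_j\le p_j^+$, so $|E_{\rm val}|\le\rho$.
Thus $\Err_i\subseteq\mathcal T_i$.
In $J_A(c)(x-c)$, the shared generators and the same-token parts of the local generators keep their symbols, and $b_A$ bounds the rest.
With Lemma~\ref{lem:exact}, this proves $A(Z)\subseteq Z_A$.

\emph{Reduction to one row.}
Widths add over heads, so fix one row and a direction $w\in\R^{d_h}$, and let $\omega=\wid_w(\Err_{ih})$.
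It suffices to show that $\sum_g|\ip wg|\le60\kappa\omega$, where $g$ ranges over the columns of $T_{ih}$.
Put $t_j=\ip w{\tilde V_j}$ and $\tau_j=\sigma_jt_j$.
By \eqref{eq:pair}, the function $N=D\ip w{E_{\rm sm}}$ of the pairs $(s_j,\eta_j)$ has the form in Lemma~\ref{lem:pairs}, with
\[
N_j=t_j\varphi_j,\qquad N_{jk}=-(t_jy_jz_k+t_ky_kz_j).
\]
Setting the value changes to zero shows that $\ip w{E_{\rm sm}}$ lies in an interval of length $\omega$ containing $0$.
Since $0<D\le D^+$, the lemma applies with $B=D^+\omega$.

\emph{Generators (a).}
Let $\xi_k^*=(f_k,R_k)$, at which $z_k=\zeta_k$, $y_k=\sigma_k\zeta_k$, and $\psi_k=0$.
For any $\xi_j'$,
\[
-\sum_{k\ne j}N_{jk}(\xi_j',\xi_k^*)=t_j\psi_j(\xi_j')\zeta_{-j}+z_j(\xi_j')\gamma_j,
\qquad \gamma_j=\sum_{k\ne j}\zeta_k(\tau_j+\tau_k).
\]
Taking $\xi'=\xi^*$ in \eqref{eq:rows} gives $\Gamma:=\sum_j\zeta_j|\gamma_j|\le8B$.
Taking each $\xi_j'$ to maximize $|\psi_j|$ gives $\sum_j|t_j|\zeta_{-j}\max|\psi_j|\le8B+\Gamma\le16B$.
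Likewise, \eqref{eq:singles} gives $\sum_j|t_j|\max|\varphi_j|\le5B$.
These generators contribute at most $1.1\cdot21B/D^-\le24\kappa\omega$.

\emph{Generators (b) when $\zeta_1\le\zeta/4$.}
They vanish if $\zeta=0$, so assume $\zeta>0$.
Let $\mu=\sum_k\zeta_k\tau_k$ and $\nu_j=\zeta_j/(\zeta-2\zeta_j)\in[0,2\zeta_j/\zeta]$.
From $\gamma_j=(\zeta-2\zeta_j)\tau_j+\mu$ we get $\zeta_j\tau_j=\nu_j(\gamma_j-\mu)$.
Summing gives $\mu(1+\sum_j\nu_j)=\sum_j\nu_j\gamma_j$, so $|\mu|\sum_j\nu_j\le\sum_j\nu_j|\gamma_j|$.
Therefore
\[
\sum_j\zeta_j\zeta_{-j}|\tau_j|\le2\zeta\sum_j\nu_j|\gamma_j|\le4\Gamma\le32B .
\]

\emph{Generators (b) when $\zeta_1>\zeta/4$.}
Inequality \eqref{eq:cut} with $J=\{1\}$ and $\xi=\xi'=\xi^*$ gives $\sum_{j>1}\zeta_j\zeta_1|\tau_j+\tau_1|\le2B$.
Hence $\sum_{j>1}\zeta_j\zeta_{-j}|\tau_j+\tau_1|\le8B$.
Now evaluate \eqref{eq:pivot} at $z_j=\zeta_j$ and pair it with $w$.
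The left side is $\frac12\sum_j\zeta_j\gamma_j$, of magnitude at most $4B$, so the last term has magnitude at most $12B$.
The total is at most $20B$.
In both cases, generators (b) contribute at most $32B/D^-\le32\kappa\omega$.

\emph{Generators (c).}
Let $a_j=\ip{|w|}{f_{V,j}}$ and $b_j=\ip{|w|}{R_{V,j}}$.
Varying only the values shows that, for all admissible scores,
\begin{equation}
\sum_j\bigl(|p_j-P_j|a_j+p_jb_j\bigr)\le\omega/2 .
\label{eq:values}
\end{equation}
We have $p_j^+\le P_je^{M_j}/D^-\le\kappa p_j(\xi^*)$, so $\sum_jp_j^+b_j\le\kappa\omega/2$.

Next, $D(p_j-P_j)=(1-P_j)z_j-P_jz_{-j}$.
Thus $\Delta_j\le(\alpha_j+\beta_j)/D^-$, where $\alpha_j=(1-P_j)\zeta_j$ and $\beta_j=P_j\zeta_{-j}$.
Choose each $(s_k,\eta_k)$ independently and uniformly from $\{0,\xi_k^*\}$.
Jensen's inequality over the keys $k\ne j$, followed by $|t|\ge t/3$, gives
\[
D^+\,\Ex|p_j-P_j|\ge\tfrac12\bigl(\beta_j/2+|\alpha_j-\beta_j/2|\bigr)\ge(\alpha_j+\beta_j)/6 .
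\]
So $\Delta_j\le6\kappa\,\Ex|p_j-P_j|$, and averaging \eqref{eq:values} gives $\sum_j\Delta_ja_j\le3\kappa\omega$.

The three kinds of generators contribute at most $(24+32+3.5)\kappa\omega\le60\kappa\omega$.
\end{proof}

\subsection{Shared Generators}
\label{app:shared}

We use the following inequality of Erd\'elyi~\cite{erdelyi}.
There is an absolute constant $C$ such that every $g(t)=\sum_{l=1}^na_le^{\mu_lt}$ with real coefficients and exponents satisfies $\|g'\|\le C(n^2+\sum_l|\mu_l|)\|g\|$ in the maximum norm on $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Let $\omega$ be the length of the range of $\Phi$ over all symbols.
Fix every symbol except one coordinate of $\theta$, and cut its interval into $\lceil3M\rceil+1$ equal pieces.
Parametrize one piece by $t\in[0,1]$.
Each score changes by less than $\ln2$ on it, so $\max D\le2\min D$.
For $t_0\in[0,1]$,
\[
g(t)=D(t)\bigl(\Phi(t)-\Phi(t_0)\bigr)=\sum_j(a_j+b_jt)e^{\mu_jt},\qquad|\mu_j|<1 .
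\]
The function $te^{\mu t}$ is the $C^1$ limit of $(e^{(\mu+\delta)t}-e^{\mu t})/\delta$ as $\delta\to0$.
Erd\'elyi's inequality with $n\le2S$ therefore gives $\|g'\|=O(S^2)\|g\|$.
Since $\|g\|\le\omega\max D$ and $g'(t_0)=D(t_0)\Phi'(t_0)$, we obtain $|\Phi'(t_0)|=O(S^2\omega)$.

Thus $\Phi$ is $O(S^2(1+M)\omega)$-Lipschitz in each coordinate of $\theta$.
Restricting $\theta$ to a grid with $O(mS^2(1+M)/\varepsilon)$ points per coordinate changes each extreme by at most $\varepsilon\omega/8$.
At a grid point, each $C_j$ is a zonotope in $\R^3$ with $q$ generators, whose $O(q^2)$ edges can be listed in polynomial time.
Apply Lemma~\ref{lem:row} there with accuracy $\varepsilon/8$.
The least and greatest results are attained values within $\varepsilon\omega/4$ of the extremes, and \eqref{eq:pad} gives the interval.
\end{proof}

\subsection{Lower Bounds}
\label{app:lower}

The first reduction balances attention mass between two sets of keys.
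The same balance governs the norm of the softmax Jacobian~\cite{emadi}.

\begin{proof}[Proof of Theorem~\ref{thm:exacthard}]
Take a \textsc{Partition} instance of positive integers with sum $2T$, append $3T$ and $7T$, and divide by $12T$ to obtain the weights $P_j$.
Some set of keys has mass $1/3$ exactly when some subset of the original integers sums to $T$.
Set $W_o=w=1$, $V_j=0$, $f_j=\ln2$, $f_{V,j}=1$, and $R_j=R_{V,j}=0$.
Then $R^*$ is the maximum over scores of $\sum_j|p_j-P_j|=2\max_I\sum_{j\in I}(p_j-P_j)$.
A set $I$ of center mass $\pi_I$ has largest perturbed mass $4\pi_I/(1+3\pi_I)$, so
\[
R^*=\max_I\ 2\Bigl(\frac{4\pi_I}{1+3\pi_I}-\pi_I\Bigr)=\frac23-\min_I\frac{2(1-3\pi_I)^2}{3(1+3\pi_I)} .
\]
If a partition exists, $R^*=2/3$.
Otherwise $|1-3\pi_I|\ge1/(4T)$ for all $I$, and $R^*\le2/3-1/(96T^2)$.
Accuracy $\varepsilon=1/(96T^2)$ separates the two cases.
\end{proof}

The second proof uses a version of the Kwapie\'n--Sch\"utt inequality~\cite{ks,ns}, which we derive in the form needed.

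\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Split the $n^2$ coordinates into $n$ blocks of size $n$, and write $w_j$ for block $j$ of $w$.
Set $P_j=1/n$, $V_j=0$, $f_j=M$, and $R_j=R_{V,j}=0$, and let $f_{V,j}$ be the indicator of block $j$.
The error set has half-width
\[
h(w)=\max_p\sum_j|p_j-1/n|\,\|w_j\|_1\le2\max_j\|w_j\|_1 .
\]
Because $4\le n\le e^{2M}$, we have $p_j^+\ge1/2$, and so $h(w)\ge\frac14\max_j\|w_j\|_1$.

Define two random directions.
The direction $w'$ has independent signs on one uniformly chosen block and is zero elsewhere.
The direction $w''$ has, independently in each block $j$, a random sign at one uniformly chosen position $k_j$, and is zero elsewhere.
Then $h(w')\ge n/4$ and $h(w'')\le2$.
We claim that every vector $g$ satisfies
\begin{equation}
\Ex|\ip g{w'}|\le5\,\Ex|\ip g{w''}| .
\label{eq:ks}
\end{equation}

Assume $g\ne0$, and put $X_j=|g_{j,k_j}|$ and $T=\Ex\|X\|_2>0$.
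Let $X_{-j}$ omit entry $j$.
With $0/0=0$, we have $\|X\|_2\ge\sum_jX_j^2/(X_j+\|X_{-j}\|_2)$.
Independence and Jensen's inequality give
\[
T\ge\sum_j\Ex\frac{X_j^2}{X_j+T}=\frac1n\sum_{j,k}\frac{g_{jk}^2}{|g_{jk}|+T}.
\]
Write $g=g^{>}+g^{\le}$, separating the entries of magnitude above $T$ from the rest.
The display yields $\|g^{>}\|_1\le2nT$ and $\|g^{\le}\|_2^2\le2nT^2$.
Hence
\[
\Ex|\ip g{w'}|\le\frac1n\sum_j\|g_j\|_2\le\frac{\|g^{>}\|_1}n+\frac{\|g^{\le}\|_2}{\sqrt n}\le(2+\sqrt2)T .
\]
Khintchine's inequality $\Ex|\sum_j\pm a_j|\ge\|a\|_2/\sqrt2$~\cite{szarek} gives $\Ex|\ip g{w''}|\ge T/\sqrt2$.
Since $2\sqrt2+2<5$, this proves \eqref{eq:ks}.

Suppose a zonotope contains the error set and is at most $\varrho$ times as wide in all directions.
Its generators satisfy $h(w)\le\sum_g|\ip gw|\le\varrho h(w)$.
Summing \eqref{eq:ks} over them gives $n/4\le10\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queryhard}]
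Consider $n$ equations $\prod_{a\in I_l}y_a=b_l$ over $y\in\{\pm1\}^m$, with $|I_l|=3$ and $b_l=\pm1$.
Let $\beta=\max_y\frac1n\sum_lb_l\prod_{a\in I_l}y_a$.
H{\aa}stad~\cite{hastad} proved that, for every small fixed $\delta>0$, distinguishing $\beta\ge1-2\delta$ from $\beta\le2\delta$ is NP-hard.

For each $l$ and each $\chi\in\{\pm1\}^{I_l}$, create a key with value $b_l\prod_a\chi_a$ whose score at query $\theta$ is $\sum_{a\in I_l}\chi_a\theta_a$.
The row outputs
\[
\frac{\sum_lb_l\prod_{a\in I_l}\sinh\theta_a}{\sum_l\prod_{a\in I_l}\cosh\theta_a}.
\]
Its value and gradient vanish at $\theta=0$, so the output equals the nonlinear error.
The numerator is odd and multilinear in the quantities $\sinh\theta_a$, so its magnitude is at most $n\beta\sinh^3r$.
The denominator is at least $n$.
At $\theta=ry$ with $y$ optimal, the output is $\beta\tanh^3r$.
The largest absolute error thus lies in $[\beta\tanh^3r,\ \beta\sinh^3r]$.
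Since $\cosh^3r<4$, the two cases differ by a factor of at least $(1-2\delta)/(8\delta)$, which exceeds any given constant for small $\delta$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Transformer verification.}
Linear and zonotope verifiers~\cite{shi,deept} relax attention one operation at a time, and later work tightens the softmax and product relaxations~\cite{wei,galileo,huang}.
\zono{}~\cite{zonogpt} is the closest work.
We take from it the structured zonotope, the fused linearization, and the radii, and replace its treatment of the nonlinear error.

\paragraph{Precision guarantees.}
The exact algorithms of~\cite{vertex,ataei} cover the case $\lambda_j=0$ of \eqref{eq:row}, where they are faster than ours.
Ataei also gives conic certificates with a second-order additive gap, for one head~\cite{ataei} and for whole networks~\cite{ataei2}.
These use relations that the radii discard, so they can be tighter on a given input set.
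With a varying query, Ataei proves that bounding the output to within $1/200$ of its range is NP-hard~\cite{ataei}.
Theorem~\ref{thm:queryhard} concerns the nonlinear error and excludes every constant factor.

\paragraph{Ratio-minus-linear optimization.}
Assortment planning with product costs maximizes a discrete objective of the same shape as \eqref{eq:row}.
It is NP-hard~\cite{krt} and has knapsack-based approximation schemes~\cite{cgs}.
In the row problem, scores and values vary continuously, all terms are signed, and the ratio cancels the linear term to first order.
We handle this cancellation with kernels~\cite{ahv,chan}, whose accuracy is relative in every direction.

\paragraph{Our approach.}
To our knowledge, earlier work gives no multiplicative guarantee for the nonlinear error of attention.
\tool{} provides (i) a factor $1+\varepsilon$ in any chosen direction (\S\ref{sec:bound}), and (ii) a factor of optimal order in $M$ for one zonotope serving all directions (\S\ref{sec:zonotope} and \S\ref{sec:evaluation}).

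\end{document}
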